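# Failure of ergodic convergence for monotone and Arrow–Hurwicz systems with prescribed almost periodic, non-periodic forcing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We fix an almost periodic function $f$ with values in a real Hilbert space $H_0$ and consider $\dot u+Au\ni f(t)$ for all maximally monotone operators $A$ on all Hilbert spaces containing $H_0$. We show that every relatively compact solution is asymptotically almost periodic, or even just weakly convergent in average, if and only if $f$ is periodic. If $H_0$ is finite-dimensional and $f$ is $\mathcal C^1$ quasi-periodic but not periodic, divergent averages already occur for bounded solutions of a finite-dimensional Arrow–Hurwicz system with a $\mathcal C^1$ convex-concave saddle function. This covers $f(t)=\cos t+\cos\beta t$ for every irrational $\beta$. If $f$ is moreover $\mathcal C^\infty$ quasi-periodic, there is an infinite-dimensional example whose saddle function is $\mathcal C^\infty$ with Lipschitz gradient.**

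## I. Introduction

Let $H$ be a real Hilbert space, let $K:H\times H\to\mathbb R$ be convex-concave and of class $\mathcal C^1$, and let $f:\mathbb R\to H$ be continuous. We study the forced Arrow–Hurwicz system

$$\begin{cases}\dot x+\nabla_xK(x,\lambda)=f(t)\\ \dot\lambda-\nabla_\lambda K(x,\lambda)=f(t),\end{cases}\tag{FAH}$$

that is, the dynamics of Arrow, Hurwicz and Uzawa [1] for the saddle functions $L_t(x,\lambda)=K(x,\lambda)-\langle f(t),x-\lambda\rangle$. It is an instance, on $H\times H$, of the equation

$$\dot u+Au\ni f(t)\tag{E}$$

with $A$ maximally monotone. Solutions are defined on $[0,+\infty[$ and understood in the sense of Brézis [2]; those we construct are of class $\mathcal C^1$. We call $u$ *non-ergodic* if its Cesàro average $\frac1t\int_0^tu$ has no weak limit as $t\to+\infty$.

If $f=0$ and $A$ has a zero, all solutions converge weakly in average by the theorem of Baillon and Brézis [3]. Niederländer [4] proved that Arrow–Hurwicz systems keep this property when $L_t$ approaches, with an integrable gap, a limit that has a saddle point. Attouch et al. [5] obtained the corresponding result for monotone operators. We ask what happens when the data keep oscillating instead of settling down.

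For periodic $f$, Haraux [6], extending Dafermos and Slemrod [7], proved that every solution of (E) with relatively compact range is *asymptotically almost periodic*, i.e., the sum of an almost periodic function and a function tending to zero. Its average therefore converges. Whether the same holds for almost periodic $f$ is a question that Haraux raised in 1977 [8, Problem 1.1]. He answered it positively for linear operators, for subdifferentials, and in dimension at most two [8], [9]. The survey [8] lists it as open even for $A\in\mathcal C^1(H,H)$, and points out an error in the finite-dimensional proof claimed in [10].

When the operator itself depends on time, irregular behavior is classical; see [6], Furstenberg [11], and Eliasson [12]. Fiez et al. [13] showed that averages in periodic bilinear games may miss the equilibrium. In (E), however, the operator is fixed and time enters only additively.

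In this work, we prescribe the forcing term and decide whether it admits a counterexample. Let $H_0$ be a real Hilbert space and let $f:\mathbb R\to H_0$ be almost periodic in the sense of Bohr, but not periodic. We call $f$ *$\mathcal C^k$ quasi-periodic* if $f(t)=F(t\alpha)$ with $F$ of class $\mathcal C^k$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\alpha\in\mathbb R^d$. We prove the following.

1. For some maximally monotone operator on some Hilbert space $H\supset H_0$, equation (E) has a non-ergodic solution with relatively compact range (Theorem III.1). Thus the theorem of [6] extends to no other almost periodic forcing term.
2. If $\dim H_0<\infty$ and $f$ is $\mathcal C^1$ quasi-periodic, this happens for (FAH) with $\dim H<\infty$ and $K\in\mathcal C^1$ (Theorem IV.1).
3. If $\dim H_0<\infty$ and $f$ is $\mathcal C^\infty$ quasi-periodic, it happens for (FAH) with $H$ separable and infinite-dimensional, and $K\in\mathcal C^\infty$ with Lipschitz gradient (Theorem V.1).

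No arithmetic condition on the frequencies is needed. The space and the operator depend on $f$. We do not decide whether a smooth $K$ and a finite-dimensional $H$ can be achieved together for smooth quasi-periodic forcing.

The solutions we construct follow an infinite product of ever slower rotations of $\mathbb R^3$ about drifting axes. The iteration is modeled on the method of Anosov and Katok [14]; see also [12]. The difficulty is to generate this motion with a single monotone operator. To do so, we correct each rotation by a small oscillation in additional directions. For general $f$, the correction comes from the Wiener–Ditkin property of absolutely convergent Fourier series; cf. Rudin [15]. For quasi-periodic $f$, it is a variant of the spirals of Nash [16].

## II. Preliminary results

We represent an almost periodic $f:\mathbb R\to H_0$ on its hull. Thus $f=F\circ\tau$, where $\Omega$ is a compact metrizable abelian group, $\tau:\mathbb R\to\Omega$ is a continuous homomorphism, and $F:\Omega\to H_0$ is continuous and invariant under no nonzero translation. Each half-line has dense image under $\tau$, and time averages along $\tau$ of continuous functions converge to their Haar integrals.

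A *character* is a continuous homomorphism $s:\Omega\to\mathbb R/2\pi\mathbb Z$. It is determined by its *frequency* $\sigma$, defined by $s(\tau(t))=\sigma t$. The frequencies form a subgroup of $\mathbb R$, and $f$ is periodic if this subgroup is discrete. Hence a non-periodic $f$ has characters of arbitrarily small positive frequency.

If $f$ is $\mathcal C^k$ quasi-periodic, its hull is a quotient of a subtorus of $\mathbb T^d$. We may then assume that $\Omega=\mathbb T^d$, $F\in\mathcal C^k$, and $\tau(t)=t\alpha$ with rationally independent $\alpha_1,\dots,\alpha_d$. Here $d\ge2$ unless $f$ is periodic.

For functions on $\Omega$, a dot denotes the derivative along $t\mapsto\omega+\tau(t)$. For functions on $\Omega\times\Omega$, both arguments are moved simultaneously.

Our first result shows that a linear system can record the phase of the forcing.

**Lemma II.1.** *There exist a Hilbert space $H_1\supset H_0$, a bounded linear operator $T$ on $H_1$ with $\langle Ty,y\rangle\ge\frac12\|y\|^2$, and a continuous injective map $c:\Omega\to H_1$ such that*
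$$\dot c+Tc=F.$$
*If $\dim H_0<\infty$ and $f$ is $\mathcal C^k$ quasi-periodic with $1\le k\le\infty$, one can take $\dim H_1<\infty$ and $c$ a $\mathcal C^k$ embedding.*

*Proof.* Let $H_1=\ell^2(\mathbb N_0;H_0)$, with $H_0$ as the zeroth component, and set $(Ty)_j=y_j-\frac12y_{j-1}$, where $y_{-1}=0$. The map $c(\omega)=\int_0^\infty e^{-rT}F(\omega-\tau(r))\,dr$ is continuous, solves the equation, and has components
$$c_j(\omega)=\int_0^\infty e^{-r}\frac{(r/2)^j}{j!}F(\omega-\tau(r))\,dr.\tag{1}$$
Suppose that $c(\omega)=c(\omega')$. Then the Laplace transform of the bounded function $r\mapsto F(\omega-\tau(r))-F(\omega'-\tau(r))$ vanishes to infinite order at $1$, so this function is zero. By density, $F(\omega+\cdot)=F(\omega'+\cdot)$, whence $\omega=\omega'$.

In the quasi-periodic case, the same argument shows that if $\partial_ec_j(\omega)=0$ for all $j$, then $\partial_eF\equiv0$ and so $e=0$. By compactness, $(c_0,\dots,c_J)$ is an immersion for some $J$. It then separates all sufficiently close pairs of distinct points. The remaining pairs form a compact set, so they are separated too after increasing $J$. As $T$ is triangular, we may discard the components of index greater than $J$. □

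Let $Z$ be a real Hilbert space. A *frame* is a continuous map $V$ from $\Omega$ to the linear isometries $\mathbb R^3\to Z$ such that $\dot V$ exists and is continuous. Its *Gram kernel* is
$$G_V(\omega,\omega')=V(\omega)^*V(\omega').$$
For a unit vector $a\in\mathbb R^3$, let $R_a(s)$ be the rotation about $a$ by the angle $s$. Let $q\ge0$ be a function on $\Omega\times\Omega$ that vanishes on the diagonal.

**Definition II.2.** A class $\mathcal V$ of frames is *$q$-flexible* if the following holds for all $V\in\mathcal V$, all unit vectors $a$, and all $\varepsilon>0$. For every character $s$ of sufficiently small positive frequency, there is $V^+\in\mathcal V$ such that, pointwise,
$$\|V^+-VR_a(s)\|\le\varepsilon,\qquad\|\dot V^+-\dot VR_a(s)\|\le\varepsilon,\tag{2}$$
$$\|\dot G_{V^+}\|\le\|\dot G_V\|+\varepsilon q.\tag{3}$$

**Proposition II.3.** *Suppose that $\Omega$ has characters of arbitrarily small positive frequency. Let $\mathcal V$ be $q$-flexible and contain a frame $V_0$ with $\dot G_{V_0}=0$ and $b:=\int_\Omega V_0e_1\ne0$. Then there exist norm continuous maps $P,S:\Omega\to\mathcal L(Z)$, each $P(\omega)$ being an orthogonal projection of rank three, such that*
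$$|\langle S(\omega)v,v'\rangle+\langle v,S(\omega')v'\rangle|\le q(\omega,\omega')\|v\|\|v'\|\tag{4}$$
*for all $v\in\operatorname{ran}P(\omega)$ and $v'\in\operatorname{ran}P(\omega')$. Moreover, there is a $\mathcal C^1$ curve of unit vectors $w(t)\in\operatorname{ran}P(\tau(t))$ with $\dot w=S(\tau(t))w$ and*
$$\liminf_{t\to+\infty}\frac1t\int_0^t\langle w,b\rangle<0<\limsup_{t\to+\infty}\frac1t\int_0^t\langle w,b\rangle.\tag{5}$$

*Proof.* Fix $\varepsilon_n>0$ with $\sum_n\varepsilon_n\le\|b\|/12\le1$. Let
$$a_n=(\cos\vartheta_n,\sin\vartheta_n,0),\qquad\vartheta_0=0,\qquad\vartheta_{n+1}=\vartheta_n+\frac1{n+2}.$$
Given $V_n\in\mathcal V$, set $M_n=\int_\Omega V_n$ and $w_n(t)=V_n(\tau(t))e_1$. Choose $t_n\ge t_{n-1}+1$, with $t_{-1}=0$, such that
$$\Big\|\frac1{t_n}\int_0^{t_n}w_n-M_ne_1\Big\|\le\varepsilon_n.\tag{6}$$
Apply Definition II.2 to $V_n$, $a_n$ and $\varepsilon_n$ to obtain $V_{n+1}$. Use a character $s_n$ whose frequency $\sigma_n>0$ is so small that, in addition,
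$$\sigma_nt_n(1+\|\dot V_n\|_\infty)\le\varepsilon_n,\qquad\Big\|\int_\Omega V_nR_{a_n}(s_n)-M_na_na_n^\top\Big\|\le\varepsilon_n.\tag{7}$$
The second condition can be met because $R_a(s)-aa^\top$ is a combination of $\cos s$ and $\sin s$ with constant matrix coefficients. By Bessel's inequality, it therefore fails for only finitely many characters.

Set $P_n=V_nV_n^*$ and $S_n=\dot V_nV_n^*$. By (2) and the orthogonality of $R_a(s)$, the sequence $\|\dot V_n\|_\infty$ is bounded and
$$\|P_{n+1}-P_n\|\le2\varepsilon_n,\qquad\|S_{n+1}-S_n\|\le(1+\|\dot V_n\|_\infty)\varepsilon_n.$$
Hence $P_n\to P$ and $S_n\to S$ uniformly, and $P$ consists of projections of rank three. By (3), we have $\|\dot G_{V_n}\|\le q$. Passing to the limit in
$$S_n(\omega)^*P_n(\omega')+P_n(\omega)S_n(\omega')=V_n(\omega)\dot G_{V_n}(\omega,\omega')V_n(\omega')^*$$
gives (4).

By (2) and (7), both $\|w_{n+1}-w_n\|$ and $\|\dot w_{n+1}-\dot w_n\|$ are at most $2\varepsilon_n$ on $[0,t_n]$. Thus $w_n$ converges locally in $\mathcal C^1$ to a curve $w$ of unit vectors with $Pw=w$ and $\dot w=Sw$. Together with (6), this also yields
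$$\frac1{t_n}\int_0^{t_n}w-M_ne_1\to0.$$
Finally, $\|M_{n+1}-M_na_na_n^\top\|\le2\varepsilon_n$, so by induction
$$\|M_{n+1}e_1-\gamma_n\cos\vartheta_n\,b\|\le\frac{\|b\|}6,\qquad\text{where }\gamma_n=\prod_{j<n}\cos\frac1{j+2}\ge\frac23.$$
Since $\vartheta_n\to+\infty$ with vanishing increments, $\cos\vartheta_n$ accumulates at both $1$ and $-1$. This proves (5). □

**Lemma II.4.** *Let $c,T$ be as in Lemma II.1. Suppose that $P,S,w$ satisfy the conclusions of Proposition II.3 with $q(\omega,\omega')\le C\|c(\omega)-c(\omega')\|^2$. Let $H=H_1\times Z$, choose $\rho>0$ with $4C\rho^2\le1$, and set*
$$\mathcal G=\big\{\big((c(\omega),v),(Tc(\omega),-S(\omega)v)\big):\ \omega\in\Omega,\ v\in\operatorname{ran}P(\omega),\ \|v\|\le\rho\big\}.$$
*Then $\mathcal G\subset H\times H$ is the compact graph of a monotone map $A_0$. Two of its points $(z,p)$ and $(z',p')$ satisfy $\langle p-p',z-z'\rangle=0$ exactly when they have the same $\omega$. The curve*
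$$u(t)=(c(\tau(t)),\rho w(t))\tag{8}$$
*solves $\dot u+A_0u=f$, has relatively compact range, and is non-ergodic.*

*Proof.* The set is compact because $c,P,S$ are continuous and $P$ has finite rank. It is a graph because $c$ is injective. By (4), we have $\langle S(\omega)v,v\rangle=0$ on $\operatorname{ran}P(\omega)$. With $y=c(\omega)-c(\omega')$, it follows that
$$\langle p-p',z-z'\rangle=\langle Ty,y\rangle+\langle S(\omega)v,v'\rangle+\langle v,S(\omega')v'\rangle\ge\tfrac14\|y\|^2.$$
If $\omega=\omega'$, the middle expression vanishes by (4). The assertions on $u$ follow from $\dot c+Tc=F$, $\dot w=Sw$, and (5). □

*Remark* II.5. Let $K$ be convex-concave, of class $\mathcal C^1$, and *antisymmetric*, i.e., $K(x,\lambda)=-K(\lambda,x)$. Then
$$A_K(z):=\nabla_xK(z,z)=-\nabla_\lambda K(z,z)$$
is continuous and monotone, hence maximally monotone. A curve $u$ solves (E) with $A=A_K$ if and only if $(u,u)$ solves (FAH). Recall also that the distance between two solutions is non-increasing. Hence, if $A_K$ admits the solution (8), then all solutions of (FAH) are bounded, and by (5) all those starting near $(u(0),u(0))$ are non-ergodic.

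## III. General almost periodic forcing

In this section, we characterize the forcing terms for which Haraux's question has a positive answer. Constant functions count as periodic.

**Theorem III.1.** *Let $H_0$ be a real Hilbert space and let $f:\mathbb R\to H_0$ be almost periodic. The following are equivalent:*

*(i) $f$ is periodic;*

*(ii) for every real Hilbert space $H\supset H_0$ and every maximally monotone $A$ on $H$, each solution of* (E) *with relatively compact range is asymptotically almost periodic;*

*(iii) for every such $H$ and $A$, each solution of* (E) *with relatively compact range converges weakly in average.*

*Proof.* The implication (i)⇒(ii) is Haraux's theorem [6]; see [8, Remark 1.3]. The implication (ii)⇒(iii) holds because almost periodic functions have mean values.

Suppose that $f$ is not periodic. Let $Z=\ell^2$ and $q(\omega,\omega')=\|c(\omega)-c(\omega')\|^2$. Let $\mathcal V$ consist of the frames $V$ with the following two properties:

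- all $V(\omega)$ take values in one closed subspace $Z_V$ of infinite codimension;
- $G_V$ is a scalar multiple of the identity at every point of an open neighborhood of the diagonal.

Any constant frame can serve as $V_0$. It suffices to show that $\mathcal V$ is $q$-flexible, since any maximally monotone extension of the map $A_0$ of Lemma II.4 then violates (iii). Fix $V\in\mathcal V$, $a$ and $\varepsilon$.

We first construct two probability distributions on $\mathbb Z$, concentrated almost entirely at $0$ and at $1$ respectively, whose Fourier series agree near the origin. Let $\chi$ be a real, even, smooth function supported in $[-1,1]$ and equal to $1$ near $0$. For $0<\delta<1$, define the $2\pi$-periodic function
$$\psi(h)=(e^{ih}-1)\chi(h/\delta)=\sum_{j\in\mathbb Z}\psi_je^{ijh},\qquad|h|\le\pi.$$
The coefficients $\psi_j$ are real and rapidly decreasing, and $\sum_j|\psi_j|\le C\|\psi\|_{H^1}=O(\delta^{1/2})$. Put $\mu_j=|\psi_j|+|\psi_{-j}|$, $\mu=\sum_j\mu_j$, and
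$$r_j=\frac{\mathbf 1_{j=0}+\mu_j}{1+\mu},\qquad p_j=\frac{\mathbf 1_{j=1}+\mu_j-\psi_j}{1+\mu}.$$
Both sequences are nonnegative and sum to $1$, since $\psi(0)=0$. Also $r_0,p_1\ge1/(1+\mu)$. Since $r_j=r_{-j}$ and $\psi(h)=e^{ih}-1$ near $0$,
$$\sum_jp_je^{ijh}=\sum_jr_j\cos jh\qquad\text{for $h$ near }0.\tag{9}$$

Write $\xi=\xi^\parallel+\xi^\perp$ according to $\mathbb R^3=\mathbb Ra\oplus a^\perp$. Define $\Gamma(s):\mathbb R^3\to\ell^2(\mathbb Z\times\{1,2\};\mathbb R^3)$ by
$$(\Gamma(s)\xi)_{j,1}=\sqrt{p_{j+1}}\,R_a((j+1)s)\xi^\perp+\sqrt{r_j}\cos(js)\,\xi^\parallel,$$
$$(\Gamma(s)\xi)_{j,2}=\sqrt{r_j}\sin(js)\,\xi^\parallel.$$
This is a smooth loop. Identify $a^\perp$ with $\mathbb C$. Then $\Gamma(s)^*\Gamma(s+h)$ acts on $a^\perp$ as the left side of (9) and on $\mathbb Ra$ as the right side. So it depends only on $h$, is the identity at $h=0$, and is scalar for $h$ near $0$. If $\iota$ denotes the inclusion of $\mathbb R^3$ as the component $(0,1)$, then
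$$\|\Gamma(s)-\iota R_a(s)\|^2\le2-2(1+\mu)^{-1/2}\longrightarrow0\quad\text{as }\delta\to0.\tag{10}$$

Identify $\ell^2(\mathbb Z\times\{1,2\};Z_V)$ with a closed subspace of $Z$ of infinite codimension whose component $(0,1)$ is $Z_V$ itself. Let $\mathbf V$ and $\mathbf G$ denote $V$ and $G_V$ acting componentwise. For a character $s$ of frequency $\sigma>0$, set
$$V^+(\omega)=\mathbf V(\omega)\Gamma(s(\omega)).$$
Writing $s,s'$ for $s(\omega),s(\omega')$, we have $G_{V^+}=\Gamma(s)^*\mathbf G\,\Gamma(s')$. This is scalar near the diagonal, so $V^+\in\mathcal V$. As $\dot V^+=\dot{\mathbf V}\Gamma(s)+\sigma\mathbf V\partial_s\Gamma(s)$, estimate (10) gives (2) once $\delta$, and then $\sigma$, are small.

It remains to check (3). We have
$$\dot G_{V^+}=\Gamma(s)^*\dot{\mathbf G}\,\Gamma(s')+\sigma\big[\partial_s\Gamma(s)^*\mathbf G\,\Gamma(s')+\Gamma(s)^*\mathbf G\,\partial_s\Gamma(s')\big].$$
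The first term has norm at most $\|\dot G_V\|$. On the neighborhood of the diagonal where $G_V$ is scalar, the bracket vanishes, because $\Gamma(s)^*\Gamma(s')$ depends only on $s'-s$. Outside this neighborhood, $q$ has a positive lower bound, while the bracket has norm at most $2\|\partial_s\Gamma\|_\infty$. Neither bound depends on the character. Hence (3) holds for small $\sigma$. □

## IV. Quasi-periodic forcing in finite dimension

The previous proof uses new dimensions at each step. In this section, we show that for quasi-periodic forcing all steps can be carried out in $Z=\mathbb R^{13}$.

**Theorem IV.1.** *Let $\dim H_0<\infty$ and let $f:\mathbb R\to H_0$ be $\mathcal C^1$ quasi-periodic but not periodic. Then there exist a finite-dimensional Hilbert space $H\supset H_0$ and an antisymmetric convex-concave $K\in\mathcal C^1(H\times H)$ such that:*

*(i) all solutions of* (FAH) *are bounded, and those starting in a certain non-empty open set are non-ergodic;*

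*(ii) equation* (E)*, with the continuous monotone operator $A_K$, has a bounded non-ergodic solution.*

We prepare the proof with two lemmas on $\mathbb T^2$, with $\tau(t)=t(\alpha_1,\alpha_2)$ and $q(\omega,\omega')=\operatorname{dist}(\omega,\omega')^2$. A smooth family $U(\omega)$ of linear isometries is *horizontal* if $U^*dU=0$. A horizontal frame $V$ is *free* if the six columns of $\partial_1V$ and $\partial_2V$ are linearly independent at every point.

For a unit vector $a$ and an integer $m\ge1$, define $\Gamma_m(s):\mathbb R^3\to\mathbb R^3\times a^\perp$ by
$$\Gamma_m(s)\xi=\Big(\xi^\parallel+\sqrt{\tfrac m{m+1}}\,R_a(s)\xi^\perp,\ \sqrt{\tfrac1{m+1}}\,R_a(-ms)\xi^\perp\Big),$$
and let $\iota\xi=(\xi,0)$.

**Lemma IV.2.** *Let $U(\omega):\mathbb R^3\times a^\perp\to Z$ be horizontal, let $V=U\iota$, and let $\varepsilon>0$. There is $m$ such that, for every character $s$ of sufficiently small positive frequency, $V^+=U\Gamma_m(s)$ is a horizontal frame satisfying* (2) *and* (3)*. If $V$ is free, $m$ can be chosen so that $V^+$ is free as well.*

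*Proof.* Write $\Gamma=\Gamma_m$. Direct computation gives
$$\|\Gamma(s)-\iota R_a(s)\|\le\delta_m:=\sqrt{2/(m+1)},\qquad\|\partial_s\Gamma\|=\sqrt m.$$
The operator $\Gamma(s)^*\Gamma(s+h)$ is the identity on $\mathbb Ra$ and acts on $a^\perp\cong\mathbb C$ as $(me^{ih}+e^{-imh})/(m+1)$. It depends only on $h$, and it follows that $\Gamma^*\Gamma=I$ and $\Gamma^*\partial_s\Gamma=0$. Hence $V^+$ is a frame and
$$(V^+)^*dV^+=\Gamma^*(U^*dU)\Gamma+\Gamma^*\partial_s\Gamma\,ds=0.$$
The two quantities in (2) are at most $\delta_m$ and $\delta_m\|\dot U\|_\infty+\sigma\sqrt m$, respectively.

Set $\Delta(\omega,\omega')=U(\omega)^*U(\omega')-I$. By horizontality, $\Delta$ and its first derivatives vanish on the diagonal. The same is true of $\dot\Delta$, since the flow preserves the diagonal. Thus $\|\Delta\|,\|\dot\Delta\|\le C_Uq$, with $C_U$ independent of $m$ and $s$. Now
$$G_{V^+}=\Gamma(s)^*\Gamma(s')+\Gamma(s)^*\Delta\,\Gamma(s').$$
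The first term is constant along the flow, and $\iota^*\dot\Delta\,\iota=\dot G_V$. Consequently,
$$\|\dot G_{V^+}\|\le\|\dot G_V\|+2C_U(\delta_m+\sigma\sqrt m)\,q.$$
Choosing $m$ large and then $\sigma$ small proves (2) and (3).

Finally, the component of $\partial_iV^+$ orthogonal to $\operatorname{ran}U$ is $(\partial_iU)\Gamma(s)$. It differs from $(\partial_iV)R_a(s)$ by at most $\delta_m\|\partial_iU\|_\infty$. If $V$ is free, the maps
$$(\xi_1,\xi_2)\mapsto(\partial_1V)R_a(s)\xi_1+(\partial_2V)R_a(s)\xi_2$$
are bounded below, uniformly in $\omega$ and $s$. So $V^+$ is free for large $m$, whatever the character. □

**Lemma IV.3.** *Let $V$ be a free horizontal frame in $Z=\mathbb R^{13}$. For every unit vector $a$, there is a horizontal family $U(\omega):\mathbb R^3\times a^\perp\to Z$ with $U\iota=V$.*

*Proof.* The nine columns of $V$, $\partial_1V$ and $\partial_2V$ are linearly independent. Their orthogonal complement $\mathcal N$ is therefore a stably trivial bundle of rank four over $\mathbb T^2$. A stably trivial bundle whose rank exceeds the dimension of the base is trivial [17, Lemma 3.5]. Let $n_1,\dots,n_4$ be smooth orthonormal sections of $\mathcal N$. For an integer $l$, set
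$$\nu_1=2^{-1/2}\big(\cos(l\omega_1)n_1+\sin(l\omega_1)n_2+\cos(l\omega_2)n_3+\sin(l\omega_2)n_4\big).$$
Up to errors bounded independently of $l$, the projections of $\partial_1\nu_1$ and $\partial_2\nu_1$ onto $\mathcal N$ have length $l/\sqrt2$ and are orthogonal to each other and to $\nu_1$. For large $l$, these three sections are thus linearly independent. Let $\nu_2$ be their normalized cross product in the oriented four-dimensional fibers of $\mathcal N$.

Then $\nu_1,\nu_2$ are orthonormal and orthogonal to the columns of $V$ and $dV$, and $\langle\nu_2,d\nu_1\rangle=0$. Differentiating the orthonormality relations shows that the five columns $(V,\nu_1,\nu_2)$ form a horizontal family. It remains to map an orthonormal basis of $a^\perp$ to $\nu_1,\nu_2$. □

*Proof of Theorem IV.1.* By Lemmas IV.2 and IV.3, the free horizontal frames in $Z=\mathbb R^{13}$ form a $q$-flexible class. Write $Z=(\mathbb C^2\times\mathbb R)\oplus\mathbb C^2\oplus\mathbb C^2$. Let the columns of $V_0$, one in each summand, be
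$$3^{-1/2}(e^{i\omega_1},e^{i\omega_2},1),\qquad2^{-1/2}(e^{i\omega_1},e^{i\omega_2}),\qquad2^{-1/2}(e^{i\omega_1},e^{i\omega_2}).$$
This frame is horizontal and free. Its Gram kernel depends only on $\omega'-\omega$, and its first column has nonzero mean. Since $\alpha_1/\alpha_2$ is irrational, Proposition II.3 applies.

Pull $P$ and $S$ back to the hull $\mathbb T^d$ by the projection onto the first two coordinates. The finite-dimensional map $c$ of Lemma II.1 is a $\mathcal C^1$ embedding, so $q\le C\|c(\omega)-c(\omega')\|^2$. Lemma II.4 then yields a compact monotone graph $\mathcal G$ over the finite-dimensional space $H=H_1\times\mathbb R^{13}$.

The points of $\mathcal G$ with a given $\omega$ form a convex set. By Lemma A.2, there is therefore an antisymmetric convex-concave $K\in\mathcal C^1(H\times H)$ such that $A_K$ extends $A_0$. Both assertions follow from Lemma II.4 and Remark II.5. □

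## V. Smooth saddle functions

In this section, we show that in infinite dimension, smoothness of both the saddle function and the forcing does not restore ergodic convergence.

**Theorem V.1.** *Let $\dim H_0<\infty$ and let $f:\mathbb R\to H_0$ be $\mathcal C^\infty$ quasi-periodic but not periodic. Then there exist a separable Hilbert space $H\supset H_0$ and an antisymmetric convex-concave $K\in\mathcal C^\infty(H\times H)$, with bounded derivatives of every order $\ge2$, such that* (FAH) *has a non-ergodic solution with relatively compact range. The same holds for* (E) *with the smooth, Lipschitz, monotone operator $A_K$.*

*Proof.* Let $Z=\ell^2$ and let $Z_n$ be the span of its first $3+2n$ basis vectors. We run the construction of Proposition II.3 on $\mathbb T^2$, starting from a constant frame $V_0$ in $Z_0$. At step $n$, extend the horizontal frame $V_n$ in $Z_n$ to $U_n$ by the two constant new basis vectors of $Z_{n+1}$, and take $V_{n+1}=U_n\Gamma_{m_n}(s_n)$ from Lemma IV.2. Since $U_n$ and $m_n$ are fixed before $s_n$, we may impose further smallness conditions on $\sigma_n$ that depend on them.

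*Step 1: the equation for $w$.* We have $\partial_s\Gamma_{m_n}=J_n\Gamma_{m_n}$ with the skew operator $J_n(\xi,\xi')=(a_n\times\xi,-m_na_n\times\xi')$. Set $B_n=U_nJ_nU_n^*$, which is skew and vanishes on $Z_{n+1}^\perp$. By induction,
$$\dot V_n=\Big(\sum_{j<n}\sigma_jB_j\Big)V_n.\tag{11}$$
Let $\Pi_n(\omega)$ be the orthogonal projection onto $Z_{n+1}\ominus\operatorname{ran}U_n(\omega)$. Then $\Pi_nV_k=0$ for all $k>n$, so
$$\Pi_n(\tau(t))w(t)=0\quad\text{for all }n\text{ and }t.\tag{12}$$
By horizontality, $dU_n$ takes values in $\operatorname{ran}\Pi_n$. Hence every directional derivative $X$ of $B_n$ satisfies $(I-\Pi_n)X(I-\Pi_n)=0$. The same holds for the derivatives of the projection $\Pi_n$. In both cases,
$$|\langle Xp,p'\rangle|\le\|X\|\big(\|\Pi_np\|\|p'\|+\|p\|\|\Pi_np'\|\big).\tag{13}$$

*Step 2: local saddle functions.* Let $c:\mathbb T^d\to H_1$ be the smooth embedding of Lemma II.1 and let $H=H_1\times Z$. Using a tubular retraction onto $c(\mathbb T^d)$, regard $B_n$ and $\Pi_n$ as smooth functions of $y$ on the closure of a bounded open neighborhood $\mathcal O$ of $c(\mathbb T^d)$. Let $\mathcal D=\mathcal O\times\{\|v\|<1/4\}$. For $x=(y,v)$ and $\lambda=(y',v')$ in $\mathcal D$, and with $B=B_n(y)$ and $\Pi=\Pi_n(y)$, define
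$$E_n(x,\lambda)=\tfrac12\langle Bv,v'\rangle+(1+\|v\|^2)\|\Pi v\|^2-(1-\|v\|^2)\|\Pi v'\|^2.$$
Clearly $D^2_\lambda E_n\le0$. We claim that, in every direction $(\eta,\xi)\in H_1\times Z$,
$$D_x^2E_n[(\eta,\xi),(\eta,\xi)]\ge-C_n\|\eta\|^2.\tag{14}$$
The second derivative in $v$ equals
$$2(1+\|v\|^2)\|\Pi\xi\|^2+8\langle\Pi v,\Pi\xi\rangle\langle v,\xi\rangle+2\big(\|\Pi v\|^2+\|\Pi v'\|^2\big)\|\xi\|^2.$$
Since $\|v\|<1/4$, this is at least
$$e^2:=\|\Pi\xi\|^2+\big(\|\Pi v\|^2+\|\Pi v'\|^2\big)\|\xi\|^2.$$
With $B_\eta,\Pi_\eta$ denoting derivatives in the direction $\eta$, the mixed derivative is
$$\tfrac12\langle B_\eta\xi,v'\rangle+2(1+\|v\|^2)\langle\Pi_\eta v,\xi\rangle+2\big(\langle\Pi_\eta v,v\rangle+\langle\Pi_\eta v',v'\rangle\big)\langle v,\xi\rangle.$$
By (13), it is $O(\|\eta\|e)$. The second derivative in $y$ is $O(\|\eta\|^2)$. Young's inequality now gives (14).

For a number $\kappa>0$ specified below, require
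$$\sigma_n\big(C_n+\|B_n\|_\infty+\|E_n\|_{\mathcal C^{n+2}}\big)\le2^{-n-1}\kappa,$$
and set
$$\widetilde K(x,\lambda)=\sum_n\sigma_n\big(E_n(x,\lambda)-E_n(\lambda,x)\big),\qquad W=\sum_n\sigma_nB_n.$$
Then $\widetilde K$ is smooth on $\mathcal D\times\mathcal D$ with bounded derivatives, $\|\widetilde K\|_{\mathcal C^2}\le2\kappa$, and $D_x^2\widetilde K\ge-\kappa\|\eta\|^2$. By (11), we have $\dot w=Ww$.

Consider a point $z=(y,v)\in\mathcal D$ with $\Pi_n(y)v=0$ for all $n$. At $(z,z)$, the terms containing $\Pi_n$ have zero gradient. As each $B_n$ is skew, we get
$$\nabla_x\widetilde K(z,z)=(0,-W(y)v).\tag{15}$$

*Step 3: a global saddle function.* Let $r=1/100$. Choose a smooth $\zeta:H_1\to[0,1]$ that vanishes on $c(\mathbb T^d)$ and equals $1$ outside a compact subset of $\mathcal O$. Put $\varrho(x)=\zeta(y)+\|v\|^2$. Choose smooth functions $\theta$ and $\chi$ on $\mathbb R$ such that:

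- $\theta$ is convex, vanishes on $]-\infty,r]$, and has derivative $1$ on $[2r,+\infty[$;
- $0\le\chi\le1$, with $\chi=1$ on $]-\infty,3r]$ and $\chi=0$ on $[4r,+\infty[$.

Fix $\delta>0$ with $\delta\|D^2\zeta\|_\infty\le1/4$, and define
$$K(x,\lambda)=\tfrac12\langle T(y+y'),y-y'\rangle+\delta\theta(\varrho(x))-\delta\theta(\varrho(\lambda))+\chi(\varrho(x))\chi(\varrho(\lambda))\widetilde K(x,\lambda),$$
the last term being extended by zero. This function is antisymmetric and smooth, and its derivatives of order $\ge2$ are bounded.

The Hessian in $x$ of the first three terms is at least $\frac14\|\eta\|^2+2\delta\theta'(\varrho(x))\|\xi\|^2$. Where $\varrho(x)<3r$, the Hessian of the last term is at least $-\kappa\|\eta\|^2$. Where $\varrho(x)\ge2r$, we have $\theta'=1$, and the Hessian of the last term has norm at most $C\kappa$, with $C$ depending only on $\zeta$ and $\chi$.

So $K$ is convex in $x$ if $\kappa$ is small in terms of $\zeta$, $\chi$ and $\delta$, none of which depends on the frames. By antisymmetry, $K$ is then concave in $\lambda$.

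Finally, let $u$ be given by (8) with $\rho=1/20$. Then $\varrho(u)<r$, so (12) and (15) give $A_K(u)=(Tc,-\rho Ww)$. Therefore $\dot u+A_Ku=f$. As in Lemma II.4, $u$ has relatively compact range and is non-ergodic. Remark II.5 concludes the proof. □

## VI. An example

*Example* 1 (Two harmonics). Let $H_0=\mathbb R$ and $f(t)=\cos t+\cos\beta t$. If $\beta$ is rational, every bounded solution of (FAH) in finite dimension converges in average, by [6].

If $\beta$ is irrational, then $\Omega=\mathbb T^2$ and (1) reads
$$c_j(\omega)=2^{-j}\operatorname{Re}\Big(\frac{e^{i\omega_1}}{(1+i)^{j+1}}+\frac{e^{i\omega_2}}{(1+i\beta)^{j+1}}\Big).$$
The four numbers $(1\pm i)^{-1}$ and $(1\pm i\beta)^{-1}$ are distinct. By the Vandermonde determinant, $(c_0,\dots,c_3)$ is an invertible linear image of $(e^{i\omega_1},e^{i\omega_2})$, hence an embedding. Theorem IV.1 thus holds with $H=\mathbb R^4\times\mathbb R^{13}$.

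In particular, there is a continuous monotone map $A:\mathbb R^{17}\to\mathbb R^{17}$ for which
$$\dot u+Au=(\cos t+\cos\sqrt2\,t)\,e_1$$
has a bounded solution without a mean value. We do not claim that this dimension is minimal.

## Appendix

We collect here the convex analysis used in Section IV. The representation of monotone operators by antisymmetric saddle functions is due to Krauss [18]. Their extension by means of the Fitzpatrick function [19] and the proximal average is due to Bauschke and Wang [20]. To obtain differentiability, we add a strict convexity argument in the spirit of Asplund [21].

The first lemma is [22, Corollary 14.8]. We write $\operatorname{env}$ for the Moreau envelope with parameter one.

**Lemma A.1 (Proximal average).** *Let $\Phi_1,\Phi_2$ be proper, closed and convex. Their proximal average $\Phi$ is proper, closed and convex, and satisfies*
$$\operatorname{env}\Phi=\tfrac12(\operatorname{env}\Phi_1+\operatorname{env}\Phi_2),\qquad\operatorname{prox}_\Phi=\tfrac12(\operatorname{prox}_{\Phi_1}+\operatorname{prox}_{\Phi_2}).$$
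*Moreover, $\Phi^*$ is the proximal average of $\Phi_1^*$ and $\Phi_2^*$.*

**Lemma A.2.** *Let $\dim H<\infty$ and let $\mathcal G\subset H\times H$ be the non-empty compact graph of a monotone map. Suppose that, for each $(z,p)\in\mathcal G$, the set*
$$\mathcal G_{z,p}=\{(z',p')\in\mathcal G:\langle p-p',z-z'\rangle=0\}$$
*is convex. Then there is an antisymmetric convex-concave $K\in\mathcal C^1(H\times H)$ with $\nabla_xK(z,z)=p$ for all $(z,p)\in\mathcal G$.*

*Proof.* Let
$$\ell_{z,p}(x,y)=\langle p,x\rangle+\langle z,y\rangle-\langle p,z\rangle,\qquad\varphi=\max_{(z,p)\in\mathcal G}\ell_{z,p}.$$
For $(z',p')\in\mathcal G$, we have $\ell_{z,p}(z',p')=\langle p',z'\rangle-\langle p-p',z-z'\rangle$. Hence, within $\mathcal G$, the equality $\ell_{z,p}=\varphi$ holds exactly on $\mathcal G_{z,p}$. In particular, $(p,z)\in\partial\varphi(z,p)$.

Let $g\notin\mathcal G$, and choose $(z,p)\in\mathcal G$ with $\ell_{z,p}(g)=\varphi(g)$. Since $\mathcal G_{z,p}$ is compact and convex, there is an affine function $\ell$ that is positive at $g$ and negative on $\mathcal G_{z,p}$. By compactness, $\ell_{z,p}+\delta\ell<\varphi$ on $\mathcal G$ for small $\delta>0$. Adding a small multiple of $\|\cdot\|^2$ gives a strictly convex quadratic $\pi$ with $\pi<\varphi$ on $\mathcal G$ and $\pi(g)>\varphi(g)$.

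Countably many of the resulting open sets $\{\pi_k>\varphi\}$ cover the complement of $\mathcal G$. Set
$$\Phi_1=\varphi+\sum_k\delta_k(\pi_k-\varphi)_+,$$
with $\delta_k>0$ so small that $\sum_k\delta_k\le1$ and the series converges locally uniformly. This is a convex combination of $\varphi$ and the functions $\max(\varphi,\pi_k)$. It is convex, grows at least quadratically, and satisfies
$$(p,z)\in\partial\Phi_1(z,p)\quad\text{for all }(z,p)\in\mathcal G.\tag{16}$$
Every nondegenerate segment on which $\Phi_1$ is affine lies in $\mathcal G$. As $\mathcal G$ is a graph, $\Phi_1(x,\cdot)$ is strictly convex for every $x$.

The function $\Phi_2(x,y)=\Phi_1^*(y,x)$ also satisfies (16). Let $\Phi$ be the proximal average of $\Phi_1$ and $\Phi_2$. By Lemma A.1, it satisfies (16) and
$$\Phi^*(p,\lambda)=\Phi(\lambda,p).\tag{17}$$
Since $\Phi\ge\operatorname{env}\Phi$, it grows at least quadratically. By (17), it is then finite everywhere.

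We claim that $\Phi(x,\cdot)$ is strictly convex. Otherwise two points differing by some $(0,\eta)\ne0$ share a subgradient. Then there are $g,g'$ with
$$\operatorname{prox}_\Phi g'-\operatorname{prox}_\Phi g=g'-g=(0,\eta).$$
Both maps $\operatorname{prox}_{\Phi_i}$ are nonexpansive, so the same identity holds for $\operatorname{prox}_{\Phi_1}$. Thus $\Phi_1$ has a common subgradient at two points differing by $(0,\eta)$, which is impossible.

Now define
$$L(x,\lambda)=\min_y\{\Phi(x,y)-\langle\lambda,y\rangle\}.$$
This function is finite and convex-concave. The minimizer $y$ is unique, so $\nabla_\lambda L(x,\lambda)=-y$. A vector $p$ belongs to $\partial_xL(x,\lambda)$ if and only if $(p,\lambda)\in\partial\Phi(x,y)$. There is only one such $p$, since $\Phi^*(\cdot,\lambda)$ is strictly convex by (17).

Both partial gradients thus exist everywhere. They are jointly continuous, because pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients [23, Theorem 25.7]. Hence $L\in\mathcal C^1$.

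By (16) for $\Phi$, we have $\nabla_xL(z,z)=p=-\nabla_\lambda L(z,z)$ for all $(z,p)\in\mathcal G$. The function $K(x,\lambda)=\frac12(L(x,\lambda)-L(\lambda,x))$ has the required properties. □
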